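# A nonmonotone trust-region line search method performs simulated annealing on rough Gaussian landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonmonotone methods are often said to improve the chance of finding a global minimum. We prove a result of this kind for the deterministic trust-region line search method of Ahookhosh, Amini and Peyghami, with bounded model Hessians, dyadic step and radius updates, and a memory initialized above the starting value. The objective, in dimension at least six, is a smooth nonconvex function plus fine Gaussian ripples whose slope $\sigma$ tends to infinity. When the memory covers the first $T\sigma^2$ iterations, the rescaled iterates converge to an explicit Langevin diffusion, whose temperature is set by the weight $\eta$ of the nonmonotone term. A suitable small positive weight, followed by a monotone phase, gives values arbitrarily close to the global minimum with high probability, provided that the initial level set connects the starting point to a global minimizer. Above an explicit critical weight the diffusion climbs back to the initial reference level. This happens for the pure maximum rule when the Armijo constant is small. For sufficiently fine ripples, any memory of length $o(\sigma^2)$, including the monotone method, makes no progress in $O(\sigma^2)$ iterations.

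*Keywords:* Unconstrained optimization; Trust-region method; Nonmonotone technique; Global optimization; Diffusion limit

## 1. Introduction

Consider the problem

$$\text{minimize } f(x),\qquad x\in\mathbf R^n, \tag{1}$$

where $f$ is twice continuously differentiable and has many local minimizers. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A trust-region method obtains a trial step $d_k$ from

$$\text{minimize } m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{subject to }\|d\|\le\delta_k. \tag{2}$$

Grippo, Lampariello and Lucidi [2] proposed comparing a trial value with the largest value $f_{l(k)}$ among the last $N+1$ iterates. Deng, Xiao and Zhou [3] carried this idea over to trust regions. Ahookhosh, Amini and Peyghami [1] replaced the maximum by

$$R_k=\eta_kf_{l(k)}+(1-\eta_k)f_k \tag{3}$$

and combined it with backtracking along rejected steps, as in Nocedal and Yuan [4]. Their design rests on two beliefs that are common in the field; see also [5]. One is that nonmonotonicity helps to find a global optimum. The other is that it should be strong at first and weak later. Their analysis, however, concerns stationary points and local rates, so it does not distinguish good minimizers from bad ones.

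Grapiglia and Sachs [6] and Aminifard and Grapiglia [7] designed nonmonotone line searches modelled on the Metropolis rule and gave numerical evidence that they find better minimizers. Global guarantees are known for methods that inject noise, such as annealed diffusions [8]. The work closest to ours is that of Kong and Tao [9]. They showed that gradient descent with a fixed large step behaves like a stochastic iteration on a multiscale function, and related its statistics to a Gibbs law. We take from them the idea that unresolved ripples act as noise. Their method has no acceptance test, whereas here the test determines the outcome. Trust-region analyses with noisy derivatives [10,11] guarantee accuracy down to the level of the noise, which gives no information in our regime.

In this paper we study objectives of the form

$$f(x)=F(x)+\sigma\varepsilon\,W(x/\varepsilon). \tag{4}$$

The function $F$ is smooth and may have several wells, and $W$ is a stationary Gaussian field. A confining function plus such a field is a standard model of a rugged landscape [12]. The ripples have width $\varepsilon$ and slope of order $\sigma$. The landscape is drawn once, and the algorithm then uses exact values and gradients and no random numbers.

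Under the assumptions of Section 2, with $\sigma\to\infty$ and $\varepsilon\le\sigma^{-6}$, we prove the following.

- If the memory covers the first $T\sigma^2$ iterations, the rescaled iterates converge to a Langevin diffusion whose temperature is comparable to $R_k-f_k$ (Theorem 3.1).
- Below a critical weight $\eta_*$ the diffusion has an explicit equilibrium (Theorem 3.2). A small positive weight followed by weight zero then solves (1) to any prescribed accuracy with high probability, if a global minimizer of $F$ lies in the starting component of the initial level set (Theorem 3.3).
- Above $\eta_*$ the diffusion climbs to the initial reference level. Moreover, $\eta_*<1$ when the Armijo constant is small (Theorem 4.1).
- If $\varepsilon\le e^{-\sigma^3}$, a memory of length $o(\sigma^2)$ gives no progress in $O(\sigma^2)$ iterations, whatever the weights (Theorem 4.2).

Thus there is a regime in which both ends of the convex combination (3) fail while an intermediate weight finds the global minimum. To our knowledge, no result of this type has been proved before for a deterministic nonmonotone method.

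Section 2 states the algorithm and analyzes one iteration. Section 3 proves the diffusion limit and the global result. Section 4 treats large weights and short memories, and Section 5 concludes.

## 2. The algorithm and its properties

We use the method of [1] with initial steplength $1$, backtracking factor $1/2$, radius constant $1$, and doubling after very successful steps. There is one addition: the memory starts with a value $M>F(x_0)$, as it would after a step from a point of value $M$.

**Algorithm 1.** Nonmonotone trust-region line search method

1. *Initialization.* Choose $x_0$, $M$, $0<\beta<\mu_1\le\mu_2<1$ with $\beta<1/2$, $\bar\delta\ge1$, an integer $N\ge0$ and weights $\eta_k\in[0,1]$. Put $f_{-1}=M$, $\delta_0=1$ and $k=0$.
2. *Trial step.* If $g_k=0$, stop and keep all later iterates equal to $x_k$. Otherwise let $d_k$ solve (2).
3. *Ratio.* Put $f_{l(k)}=\max\{f_j:\max(k-N,-1)\le j\le k\}$, define $R_k$ by (3), and compute
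$$\hat\rho_k=\frac{R_k-f(x_k+d_k)}{m_k(0)-m_k(d_k)}.$$
4. *New point.* If $\hat\rho_k\ge\mu_1$, put $s_k=d_k$. Otherwise let $s_k$ be the first $s$ among $d_k,d_k/2,d_k/4,\dots$ such that
$$f(x_k+s)\le R_k+\beta g_k^Ts. \tag{5}$$
Put $x_{k+1}=x_k+s_k$.
5. *Updates.* Put $\delta_{k+1}=\min\{2\delta_k,\bar\delta\}$ if $\hat\rho_k\ge\mu_2$, $\delta_{k+1}=\delta_k$ if $\mu_1\le\hat\rho_k<\mu_2$, and $\delta_{k+1}=\|s_k\|$ otherwise. Choose $B_{k+1}$, increase $k$, and return to Step 2.

A solution of (2) satisfies $(B_k+\lambda_kI)d_k=-g_k$, where $\lambda_k\ge0$, $B_k+\lambda_kI\succeq0$ and $\lambda_k(\delta_k-\|d_k\|)=0$ [13]. Hence $g_k^Td_k<0$, and Step 4 terminates because $R_k\ge f_k$. Also $f_{k+1}\le R_k$, so $f_k\le M$ for all $k$ if $f_0\le M$.

The following assumptions hold throughout.

**(H1)** $n\ge6$, $F\in C^2(\mathbf R^n)$ and $\liminf_{\|x\|\to\infty}F(x)/\|x\|>0$. The number $M>F(x_0)$ is a regular value of $F$. We denote by $D$ the component of $\{F<M\}$ containing $x_0$.

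**(H2)** $f$ has the form (4). The field $W$ is centered, stationary and Gaussian with $C^2$ paths, its covariance vanishes at distances at least $1$, and $\nabla W(0)\sim\mathcal N(0,I)$. The parameter $\sigma$ tends to infinity through powers of two.

**(H3)** Each $B_k$ is a symmetric matrix, is a measurable function of the data observed up to and including $g_k$, and satisfies $\|B_k\|\le M_1$ for a fixed $M_1$.

**Remark 2.1.** White noise convolved with a suitably normalized smooth radial bump satisfies (H2). The resulting $f$ has local minimizers everywhere. Indeed, $W(y)$ is independent of the values of $W$ on the unit sphere about $y$, so with positive probability it is at least $1$ below all of them. These events are independent for well separated centers. Hence, with probability tending to one as $\sigma\to\infty$ and $\varepsilon\to0$, any fixed ball contains at least a constant times $\varepsilon^{-n}$ local minimizers of $f$.

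Let $\Omega$ be a closed ball containing the $\bar\delta$-neighborhood of $\{F\le M+1\}$, and let $\Gamma=\max_\Omega\|\nabla F\|$. Positive constants $c,C$ depend only on the fixed data unless we say otherwise, and $\sigma$ is always sufficiently large.

Fix $T>0$ and put $K=\lfloor T\sigma^2\rfloor$. We use a cutoff $\theta$ such that

$$4^{-K}\le\theta\le\sigma^{-1},\qquad \varepsilon\le\theta^2\sigma^{-4}. \tag{6}$$

Define

$$v_k=R_k-f_k,\quad z_k=\frac{\sigma\delta_k}{v_k},\quad r_k=\frac{\|g_k\|}{\sigma},\quad\omega_k=\frac{g_k}{\|g_k\|},\quad G_k=\nabla F(x_k),\quad t_k=\frac{G_k^T\omega_k}{\sigma}.$$

Call iteration $k$ *regular* if $v_k\ge\theta$ and $\sigma^{-1/2}\le r_k\le\sigma$. Let $\kappa$ be the first index that is not regular, or $K$ if there is none before $K$.

**Lemma 2.1.** *Suppose that all values returned to the algorithm at points of $\Omega$ differ from those of $F$ by at most $\theta\sigma^{-3}$. Then the following hold for $k<\kappa$.*

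*(a) $\|d_k\|=\delta_k$ and $\|d_k/\delta_k+\omega_k\|\le C\delta_k/(\sigma r_k)$.*

*(b) A trial step of length $yv_k/\sigma$ satisfies (5) if and only if*

$$r_k\le\frac1{\beta y}+\frac{t_k}\beta+\Delta, \tag{7}$$

*where $\Delta$ depends on the trial and $|\Delta|\le C(\delta_k/\sigma+\sigma^{-2})$. Similarly, $\hat\rho_k\ge\mu_i$ if and only if $r_k\le1/(\mu_iz_k)+O(1/\sigma)$.*

*(c) $s_k$ is the first of $d_k,d_k/2,\dots$ satisfying (5). We have $\delta_{k+1}=2\delta_k$ if $\hat\rho_k\ge\mu_2$, and $\delta_{k+1}=\|s_k\|$ otherwise. Moreover,*

$$\min\Big\{2\delta_k,\frac{cv_k}{\sigma r_k}\Big\}\le\delta_{k+1}\le2\|s_k\|\le\frac{Cv_k}{\sigma r_k}\le Cv_k\sigma^{-1/2}. \tag{8}$$

**Proof.** By induction $f_k\le M$, all trial points lie in $\Omega$, and $v_k\le C$. Since $\|g_k\|\ge\sigma^{1/2}>M_1\bar\delta$, we have $\lambda_k>0$. Therefore

$$\frac{d_k}{\delta_k}=-\frac{g_k+B_kd_k}{\|g_k+B_kd_k\|}, \tag{9}$$

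which gives (a).

For a trial step $s$ of length $\ell\le\delta_k$ we obtain

$$-g_k^Ts=\ell(\sigma r_k+O(\delta_k)),\qquad F(x_k+s)-F(x_k)=-\ell(G_k^T\omega_k+O(\delta_k)).$$

Thus (5) reads

$$\ell\big(\beta\sigma r_k-G_k^T\omega_k+O(\delta_k)\big)\le v_k+O(\theta\sigma^{-3}). \tag{10}$$

As $v_k\ge\theta$ and $r_k\le\sigma$, this is (7). Since $m_k(0)-m_k(d_k)=\delta_k(\sigma r_k+O(\delta_k))$, the test $\hat\rho_k\ge\mu_i$ has the form (10) with $\mu_i$ in place of $\beta$ and $\ell=\delta_k$. This proves (b).

Because $\beta<\mu_1$ and $\sigma r_k\ge\sigma^{1/2}$, a step that passes the ratio test also satisfies (5). By (7), the accepted step has $y\le C/r_k$. In particular, the cap $\bar\delta$ is inactive when the radius is doubled. A trial that fails any of the tests has $y\ge c/r_k$. These facts give (c). □

We next compare the true run with an *ideal run* of the same algorithm. In the ideal run the value at each new trial point $x$, and at $x_0$, is $F(x)+\sigma\varepsilon w$. Here $w$ is a fresh copy of $W(0)$, replaced by zero if $|\sigma\varepsilon w|>\theta\sigma^{-3}$. The gradient is $g_k=G_k+\sigma\xi_k$, with a fresh $\xi_k\sim\mathcal N(0,I)$. The ideal run is frozen at $\kappa$, so that $s_k=0$ for $k\ge\kappa$.

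Let $\mathcal F_k$ be its history just before $g_k$ is evaluated. Call $k<K$ *active* if $k\le\kappa$ and $v_k\ge\theta$. This event belongs to $\mathcal F_k$.

**Lemma 2.2.** *Under (6), $\inf f\to\min F$ in probability. The two runs can be coupled so that, with probability tending to one:*

*(a) $|f-F|\le\theta\sigma^{-3}$ on $\Omega$;*

*(b) $\sigma^{-1/2}\le r_k\le\sigma$ for all $k\le\kappa$;*

*(c) the runs coincide up to and including the evaluation of $g_\kappa$.*

**Proof.** The supremum of $|W|$ on a unit cube has moments of all orders [14]. By stationarity and the Borel–Cantelli lemma, $|W(y)|\le C_W(1+\|y\|)^{1/8}$ for an almost surely finite $C_W$. Hence

$$|f(x)-F(x)|\le C_W\sigma\varepsilon^{7/8}(1+\|x\|)^{1/8}.$$

By (6), $\sigma\varepsilon^{7/8}\le\theta\sigma^{-13/4}$. This proves (a) and, with (H1), the convergence of $\inf f$.

In the ideal run, (b) fails at a given index with probability $O(\sigma^{-n/2})$, and $K\sigma^{-n/2}\to0$.

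By (8), all trial steps before $\kappa$ have length at least $c\theta\sigma^{-2}$, which exceeds $\varepsilon$. Each backtrack halves the radius, and each iteration at most doubles it. Since $\theta\ge4^{-K}$, only $O(K)$ points are evaluated. A truncation of $w$ requires $|w|>\sigma$, so with probability tending to one none occurs.

The trial points of iteration $k$ are more than $\varepsilon$ apart from one another and from $x_k$. Suppose that one of them is within $\varepsilon$ of an earlier evaluation point $x'$. Then $d_k/\delta_k$ is within $C\varepsilon\sigma^2/\theta$ of the line spanned by $x'-x_k$. By (9), (6) and $\|g_k\|\le\sigma^2$, the vector $g_k$ is within distance $C$ of this line. The line is $\mathcal F_k$-measurable, so this event has conditional probability $O(\sigma^{1-n})$. The probability of any such collision is therefore $O(K^2\sigma^{1-n})$, which tends to zero because $n\ge6$.

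Finally, condition the Gaussian field successively on the observations of the true run. Each evaluation point is determined by earlier observations, so it can be treated as fixed when conditioning. At a point more than $\varepsilon$ from all earlier ones, the value and gradient of the ripple are uncorrelated with those observations. They are also uncorrelated with each other, because the covariance is even. Thus the two runs have the same law until the first collision or truncation, which proves (c). □

Let $\chi$ be the norm of a standard Gaussian vector in $\mathbf R^n$, and let $p$ be its density. For $y,z>0$ define

$$\phi(y)=\frac y{2n}\Big(E[\chi;\ \beta y\chi\le1]+\frac1\beta\,p\Big(\frac1{\beta y}\Big)\Big),\qquad\psi(y)=\frac{3y^2}{4n}P(\beta y\chi\le1),$$

$$a(z)=\sum_{j\ge0}\phi(2^{-j}z),\qquad b(z)=\sum_{j\ge0}\psi(2^{-j}z).$$

The functions $\phi,\psi,y\phi',y\psi'$ are all $O(\min\{y,y^{2-n}\})$. Hence $a$ and $b$ are bounded and are Lipschitz functions of $\log z$.

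**Lemma 2.3.** *In the ideal run, at every active index $k\ge1$,*

$$E[s_k\mid\mathcal F_k]=-\frac{v_k}{\sigma^2}\big(a(z_k)G_k+O(\sigma^{-1/2})\big),\qquad E[s_ks_k^T\mid\mathcal F_k]=\frac{v_k^2}{\sigma^2}\big(b(z_k)I+O(\sigma^{-1/2})\big).$$

**Proof.** We condition on $\mathcal F_k$ and drop the index. By (8), $\delta\le C\sigma^{-1/2}$, so in (7) we have $|\Delta|\le\bar\Delta:=C\sigma^{-3/2}$. Put $Y=\sigma\|s\|/v$, $\varrho_y=1/(\beta y)$ and

$$Y_\pm=\sum_y\frac y2\,\mathbf 1\{r\le\varrho_y+t/\beta\pm\bar\Delta\}.$$

The sum is over those $y\in\{z,z/2,\dots\}$ with $y\le2\sigma^{1/2}/\beta$. No larger $y$ can satisfy (7) at a regular iteration.

The number $Y_\pm$ is the largest $y$ whose indicator equals one. So $Y_\pm^2$ is the same sum with $3y^2/4$ in place of $y/2$. If the iteration is regular, Lemma 2.1 gives $Y_-\le Y\le Y_+$. The complementary event has probability $O(\sigma^{-3})$ and contributes $O(\sigma^{-2})$ to the first two moments of $Y_\pm$.

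With respect to $dr$ and the uniform probability on the sphere, $(r,\omega)$ has density $p(r)\exp(rt-\|G\|^2/(2\sigma^2))$. Since $t=O(1/\sigma)$ and $\varrho_y\ge\sigma^{-1/2}/2$, Taylor's formula shows that the integral of this density over $0\le r\le\varrho_y+t/\beta\pm\bar\Delta$ equals

$$P(\chi\le\varrho_y)+t\Big(E[\chi;\ \chi\le\varrho_y]+\frac{p(\varrho_y)}\beta\Big)+O\big(\sigma^{-3/2}\min\{1,\varrho_y\}^{n-2}\big). \tag{11}$$

We have $\sum_y(y+y^2)\min\{1,\varrho_y\}^{n-2}\le C$. Hence $E(Y_+-Y_-)$ and $E(Y_+^2-Y_-^2)$ are $O(\sigma^{-3/2})$.

Now integrate (11) over the sphere, using $\int\omega=0$, $\int\omega\omega^T=I/n$ and $t=G^T\omega/\sigma$. The terms of $a$ and $b$ omitted from the sum total $O(\sigma^{-2})$. We obtain

$$E[Y\omega]=\frac{a(z)G}\sigma+O(\sigma^{-3/2}),\qquad E[Y^2\omega\omega^T]=b(z)I+O(\sigma^{-1}).$$

By Lemma 2.1, $s=-(v/\sigma)Y(\omega+O(\sigma^{-3/2}/r))$ and $Y\le C/r$. Since $Er^{-3}\le C$, the lemma follows. □

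The scaled radius $z_k$ changes much faster than $x_k$. Its limiting dynamics is the following Markov chain on a lattice $\Lambda_v=\{2^j/v:j\in\mathbf Z\}$. From the state $Z$, draw a fresh $\chi$. Move to $2Z$ if $\mu_2Z\chi\le1$. Otherwise move to the largest lattice point $y\le Z$ with $\beta y\chi\le1$. Define

$$q(y)=\frac{P(\mu_2y\chi\le2)}{P(\mu_2y\chi\le2)+P(\beta y\chi>1)},\qquad S(y)=\prod_{j\ge0}q(2^{-j}y),$$

$$\bar a(v)=\sum_{y\in\Lambda_v}S(y)\phi(y),\qquad\bar b(v)=\sum_{y\in\Lambda_v}S(y)\psi(y). \tag{12}$$

**Lemma 2.4.** *The chain has the stationary law $P(Z\ge y)=S(y)$, $y\in\Lambda_v$. It converges to this law in total variation, uniformly over starting points in compact subsets of $(0,\infty)$. The stationary means of $a$ and $b$ are $\bar a(v)$ and $\bar b(v)$. These two functions are positive, continuously differentiable, and unchanged when $v$ is doubled.*

**Proof.** The next state is at least $y$ exactly when either $Z\ge y$ and $\beta y\chi\le1$, or $Z=y/2$ and $\mu_2y\chi\le2$. Stationarity therefore means

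$$S(y)=S(y)P(\beta y\chi\le1)+\big(S(y/2)-S(y)\big)P(\mu_2y\chi\le2).$$

This is the identity $S(y)=q(y)S(y/2)$. Along the lattice $S$ decreases from $1$ to $0$, so it defines a stationary probability. Exchanging sums gives the stated means.

The chain is irreducible and aperiodic, so its total variation distance from equilibrium decreases to zero. Index the states by $\log_2(Z/z)$, where $z$ is the starting point. All transition and stationary probabilities are then continuous in $z$, and so is this distance. Dini's theorem gives the uniformity.

Finally, $y(\log q)'(y)=O(\min\{y,1\})$, so $yS'(y)=O(1+\log^+y)$. The series (12) can therefore be differentiated term by term. □

## 3. Convergence analysis

Fix $\eta\in(0,1]$. Put $v(x)=\eta(M-F(x))$ for $x\in D$, and consider

$$dX_t=-v\,\bar a(v)\nabla F(X_t)\,dt+v\sqrt{\bar b(v)}\,d\mathsf w_t,\qquad v=v(X_t),\quad X_0=x_0, \tag{13}$$

where $\mathsf w$ is a standard Brownian motion. Extended by zero outside $D$, the coefficients are bounded and Lipschitz. Hence (13) has a unique solution, and its martingale problem is well posed. By Itô's formula, $\log v(X_t)$ has bounded drift and diffusion coefficients, so $X$ never leaves $D$. The generator is

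$$\mathcal Lh=\tfrac12v^2\bar b(v)\Delta h-v\,\bar a(v)\nabla F^T\nabla h.$$

This is a Langevin generator with temperature $v\bar b(v)/(2\bar a(v))$, which lies between two constant multiples of $v$.

**Theorem 3.1.** *Suppose that (H1)–(H3) hold and $\varepsilon\le\sigma^{-6}$. Let $N\ge K=\lfloor T\sigma^2\rfloor$ and $\eta_k=\eta$ for $k<K$. Then $(x_{\lfloor t\sigma^2\rfloor})_{0\le t\le T}$ converges in law, in the Skorokhod space, to the solution of (13).*

**Proof.** Take $\theta=1/\sigma$ and consider the ideal run. We use the classical martingale method of averaging [15].

*Step 1: bounds.* The value $M$ is still in the memory, so $v_k=\eta(M-f_k)$ for $k<K$. By (8), a regular step stays in $D$ and changes $v_k$ by a factor $1+O(\sigma^{-1/2})$. At active indices $v_k=v(x_k)(1+O(\sigma^{-3}))$. The radii are powers of two, so $z_k\in\Lambda_{v_k}$. Also by (8),

$$z_{k+1}\le\frac C{r_k},\qquad\frac1{z_{k+1}}\le\frac2{3z_k}+Cr_k$$

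whenever $k<\kappa$ and $k+1<K$. It follows that

$$E\big[(z_k+1/z_k)\mathbf 1\{k\le\kappa\}\big]\le C,\qquad1\le k<K. \tag{14}$$

All steps are $O(\sigma^{-1/2})$. For $k\ge1$ their conditional means and second moments are $O(\sigma^{-2})$. By Aldous's criterion the rescaled processes are tight, and all limits are continuous.

*Step 2: the generator.* Let $h\in C_c^\infty(\mathbf R^n)$. At active indices put

$$e_k=\tfrac12v_k^2\big(b(z_k)-\bar b(v_k)\big)\Delta h(x_k)-v_k\big(a(z_k)-\bar a(v_k)\big)G_k^T\nabla h(x_k),$$

and put $e_k=0$ otherwise. These variables are uniformly bounded. Lemma 2.3 and Taylor's formula give, at active $k\ge1$,

$$\sigma^2E[h(x_{k+1})-h(x_k)\mid\mathcal F_k]=\mathcal Lh(x_k)+e_k+O(\sigma^{-1/2}). \tag{15}$$

This also holds after a stop caused by $v_\kappa<\theta$, since then $\mathcal Lh(x_k)=O(\theta)$. A stop before $K$ for any other reason has probability tending to zero.

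*Step 3: averaging.* Fix an integer $m$ and a number $A>1$. Let $k$ be active, with $k+m<K$, $v_k\ge2\theta$ and $1/A\le z_k\le A$. Start the chain of Lemma 2.4 at $Z_0=z_k$ and drive it with $\|\xi_k\|,\dots,\|\xi_{k+m-1}\|$.

With conditional probability $1-o(1)$, these $m$ iterations are regular. By Lemma 2.1, the algorithm and the chain then make the same decisions, unless some $\log\|\xi_{k+i}\|$ lies within $O(m\sigma^{-1/2})$ of one of two $\mathcal F_k$-measurable translates of $(\log2)\mathbf Z$. This exception has probability $o(1)$, uniformly in the translates. Outside it, $z_{k+m}=Z_m(1+o(1))$, $v_{k+m}=v_k(1+o(1))$ and $x_{k+m}=x_k+o(1)$. Lemma 2.4 now gives

$$|E[e_{k+m}\mid\mathcal F_k]|\le\iota(m,A)+o(1),$$

where $\iota(m,A)\to0$ as $m\to\infty$.

If $k$ is inactive or $v_k<2\theta$, then $e_{k+m}=O(\theta)$. By (14), the remaining case has probability at most $C/A$. Hence, for $0\le t<t'\le T$,

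$$\limsup_{\sigma\to\infty}E\Big|E\Big[\sigma^{-2}\!\!\sum_{\lfloor t\sigma^2\rfloor\le k<\lfloor t'\sigma^2\rfloor}\!\!e_k\ \Big|\ \mathcal F_{\lfloor t\sigma^2\rfloor}\Big]\Big|\le T\big(\iota(m,A)+C_h/A\big).$$

Let $m\to\infty$ and then $A\to\infty$. By (15), every limit process solves the martingale problem for $\mathcal L$, and so has the law of $X$.

Since $\min_{t\le T}v(X_t)>0$ almost surely, we conclude that $P(\kappa<K)\to0$. Lemma 2.2 transfers the convergence to the true run. □

Define

$$U(v)=\int_1^v\frac{2\bar a(w)}{\bar b(w)}\frac{dw}w,\qquad\eta_*=\frac{U(2)}{\log2}. \tag{16}$$

The critical weight $\eta_*>0$ depends only on $n$, $\beta$ and $\mu_2$, and not on $F$. By Lemma 2.4, $U(v)=\eta_*\log v+O(1)$. Differentiation shows that on $D$

$$\mathcal Lh=\tfrac12v^2\bar b(v)\,e^{-U(v)/\eta}\operatorname{div}\big(e^{U(v)/\eta}\nabla h\big). \tag{17}$$

**Theorem 3.2.** *Suppose that (H1) holds, and let $F_D=\min_DF$.*

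*(a) If $\eta<\eta_*$, the law of $X_t$ converges in total variation to the probability $\pi_\eta$ on $D$ with density proportional to*

$$\frac{e^{U(v)/\eta}}{v^2\bar b(v)}.$$

*This density is comparable to $(M-F)^{\eta_*/\eta-2}$, with constants depending on $\eta$.*

*(b) For each $\tau>0$ and all sufficiently small $\eta$, $\pi_\eta(F\ge F_D+\tau)\le C_\tau e^{-c\tau/\eta}$.*

*(c) If $\|\nabla F\|^2\ge\gamma(F-F_D)$ on $D$ for some $\gamma>0$, then $E F(X_t)-F_D\le C(e^{-c\eta t}+\eta)$ for all sufficiently small $\eta$.*

**Proof.** (a) Since $M$ is a regular value, the density is integrable exactly when $\eta_*/\eta-2>-1$. By (17), $\int\mathcal Lh\,d\pi_\eta=0$ for all $h\in C_c^\infty(D)$.

We use the following standard result. Consider a nonexploding diffusion on a connected open set, with locally Lipschitz coefficients and locally uniformly elliptic diffusion matrix. If a probability annihilates its generator on test functions, then the diffusion converges to that probability in total variation from every point. Invariance is Echeverría's theorem [15, Theorem 4.9.17]. Convergence is Doob's theorem [16, Theorem 4.2.1], since such a diffusion is strong Feller and irreducible. This proves (a).

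(b) Put $u=M-F$, $u_*=M-F_D$ and $c_0=\min2\bar a/\bar b>0$. Then $U'(v)\ge c_0/v$. Let $\eta\le c_0/4$, $u(x)\le u_*-\tau$ and $u(x')\ge u_*-\tau/2$. The ratio of the densities at $x$ and $x'$ is at most

$$C\Big(\frac{u(x)}{u(x')}\Big)^{c_0/\eta-2}\le C\Big(1-\frac\tau{2u_*}\Big)^{c_0/(2\eta)}.$$

The set of such $x'$ has positive volume and $D$ is bounded, so (b) follows.

(c) Let $V=u_*/u-1\ge0$, so that $F-F_D=uV$. If $\eta\le c_0/4$, then

$$\mathcal LV=\tfrac12\eta^2u_*\bar b\,\Delta F-\eta u_*(\bar a-\eta\bar b)\frac{\|\nabla F\|^2}u\le C\eta^2-c\eta V.$$

Apply Itô's formula to $e^{c\eta t}V(X_t)$, localize, and use Fatou's lemma. This gives $EV(X_t)\le e^{-c\eta t}V(x_0)+C\eta$. Since $F-F_D\le u_*V$, the proof is complete. □

We can now prove the global result. It uses the simplest schedule of the kind advocated in [1]: a nonmonotone phase followed by a monotone one.

**Theorem 3.3.** *Suppose that (H1)–(H3) hold and that $D$ contains a global minimizer of $F$. Let $\tau,\nu\in(0,1)$. For every sufficiently small $\eta>0$ there is a $T$ with the following property. Put $K=\lfloor T\sigma^2\rfloor$, take $N\ge K$, and let $\eta_k=\eta$ for $k<K$ and $\eta_k=0$ for $k\ge K$. Then, for all sufficiently large $\sigma$ and all $\varepsilon\le\sigma^{-6}$,*

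$$P\Big(f(x_k)\le\inf_{\mathbf R^n}f+\tau\ \text{ for all }k\ge K\Big)\ge1-\nu. \tag{18}$$

*Under the hypothesis of Theorem 3.2(c), one can take $\eta=c\tau\nu$ and $T=C(\tau\nu)^{-1}\log(2/(\tau\nu))$.*

**Proof.** We have $F_D=\min F$. By Theorem 3.2(a) and (b), for each small $\eta$ there is a $T$ such that

$$P\big(F(X_T)<\min F+\tau/2\big)\ge1-\nu/2.$$

Under the hypothesis of part (c), Markov's inequality gives the same bound with the stated $\eta$ and $T$. Theorem 3.1 and Lemma 2.2 hold along every sequence with $\varepsilon\le\sigma^{-6}$. They therefore give $f(x_K)\le\inf f+\tau$ with probability at least $1-\nu$ for large $\sigma$, uniformly in $\varepsilon$. For $k\ge K$ we have $R_k=f_k$, so the values no longer increase. □

The condition on $D$ holds whenever $M$ is large enough. The iteration count $K$ does not depend on $\varepsilon$, although the number of local minimizers grows at least like $\varepsilon^{-n}$.

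## 4. Large weights and short memories

We first show that too much nonmonotonicity reverses the direction of progress.

**Theorem 4.1.** *Suppose that (H1)–(H3) hold.*

*(a) If $\eta_*<\eta\le1$, then $F(X_t)\to M$ almost surely. Consequently, in the setting of Theorem 3.1, for every $\tau>0$,*

$$\lim_{T\to\infty}\liminf_{\sigma\to\infty}P\big(f(x_K)>M-\tau\big)=1.$$

*(b) For fixed $n$ and $\mu_2$, $\eta_*\to0$ as $\beta\to0$. Hence (a) applies to the maximum rule $\eta=1$ for all sufficiently small $\beta$.*

**Proof.** (a) Choose $0<\alpha<1-\eta_*/\eta$ and put

$$\Theta(v)=\int_0^ve^{-U(w)/\eta}w^{-\alpha}\,dw.$$

The integral converges, and $\Theta(v)\to0$ as $v\to0$. By (17), $\mathcal L(\Theta\circ v)$ has the sign of $-\alpha\|\nabla v\|^2+v\Delta v$. Since $M$ is a regular value, this is negative on $\{x\in D:v(x)\le v_1\}$ for some $v_1>0$.

Let $0<w<w'\le v_1$. By ellipticity, $X$ leaves every compact subset of $D$, so it reaches $\{v\le w\}$ almost surely. From then until it reaches $\{v=w'\}$, the process $\Theta(v(X_t))$ is a nonnegative supermartingale. Therefore

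$$P\Big(\limsup_{t\to\infty}v(X_t)>w'\Big)\le\frac{\Theta(w)}{\Theta(w')}.$$

Let $w\to0$ and then $w'\to0$. This proves the first claim. The second follows from Theorem 3.1 and Lemma 2.2.

(b) By (16), it suffices to show that $\bar a/\bar b\to0$ uniformly in $v$. Write $\bar a=\bar a_1+\bar a_2$ according to the two terms of $\phi$.

Let $Z$ be stationary and independent of $\chi$, and let $Y$ be the largest lattice point $y\le Z$ with $\beta y\chi\le1$. Then $n\bar a_1=E[\chi Y]$ and $n\bar b=EY^2$. The Cauchy–Schwarz inequality gives $\bar a_1/\bar b\le\bar b^{-1/2}$. By Markov's inequality,

$$-\log S(y)\le\frac{2\beta y\,E\chi}{P(\mu_2y\chi\le2)}.$$

Thus $S\to1$ locally uniformly as $\beta\to0$. By (12), $\bar b\to\infty$ uniformly, and so $\bar a_1/\bar b\to0$.

For the second term put $w=\beta y$. Then

$$n\beta^2\bar a_2=\tfrac12\sum_yw\,p(1/w)S(y),\qquad n\beta^2\bar b=\tfrac34\sum_yw^2P(\chi\le1/w)S(y).$$

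Given $\iota>0$, choose $w_0$, independent of $\beta$, such that $p(1/w)\le\iota wP(\chi\le1/w)$ for $w\le w_0$. These terms contribute at most $\iota$ to $\bar a_2/\bar b$.

Let $y_1$ be the first lattice point with $\beta y_1>w_0$. The remaining terms of the first sum total at most $C_nS(y_1)=C_nq(y_1)S(y_1/2)$. The second sum is at least $c(n,w_0)S(y_1/2)$. Finally,

$$q(y_1)\le\frac{P(\chi\le2\beta/(\mu_2w_0))}{P(\chi>1/w_0)}\to0.$$

Since $\iota$ was arbitrary, (b) follows. □

The last theorem shows that the order $\sigma^2$ of the memory in Theorem 3.3 cannot be reduced.

**Theorem 4.2.** *Suppose that (H1)–(H3) hold and $\varepsilon\le e^{-\sigma^3}$. There are constants $c_1,C_1>0$ such that, if $N+1\le c_1\sigma^2$, then for all weights $\eta_k\in[0,1]$ and all fixed $T,\tau>0$,*

$$P\Big(\max_{k\le T\sigma^2}\|x_k-x_0\|>\tau\Big)\le\frac{C_1\sqrt{N+1}}{\sigma\tau}+o(1). \tag{19}$$

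*The constants do not depend on $T$. In particular, the probability tends to zero if $N=o(\sigma^2)$, which includes the monotone method $N=0$.*

**Proof.** Take $\theta=4^{-K}$, so that (6) holds for large $\sigma$. Consider the ideal run. Put $L=N+1$, $\zeta=\sqrt L/\sigma\le1$ and

$$O_j=\max_{jL\le k\le(j+1)L}\|x_k-x_{jL}\|.$$

Let $V_j$ be the largest $v_k$ over active $k\in[jL,(j+1)L)$, or zero if there is no such $k$. Write $\|\cdot\|_2$ for the root mean square.

Split each step into its conditional mean and a martingale difference. For $j\ge1$, Lemma 2.3 and Doob's inequality give

$$\|O_j\|_2\le C\big(L\sigma^{-2}+\sqrt L\,\sigma^{-1}\big)\|V_j\|_2\le C\zeta\|V_j\|_2.$$

In the same way $\|O_0\|_2\le C\zeta$, because $v_k\le C$ and $\|s_0\|_2\le C/\sigma$ by (8).

For $k\ge L$ the value $M$ has left the memory. At an active index of block $j\ge1$ we therefore have

$$\theta\le v_k\le2\Gamma(O_{j-1}+O_j)+2\theta\sigma^{-3}.$$

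Hence $V_j\le4\Gamma(O_{j-1}+O_j)$. If $c_1$ is small enough, it follows that $\|O_j\|_2\le\frac12\|O_{j-1}\|_2$. Summing over $j$ gives

$$E\max_{k\le\kappa}\|x_k-x_0\|\le C\zeta. \tag{20}$$

It remains to follow the true run after $\kappa$. On the event of Lemma 2.2, $\kappa<K$ implies $v_\kappa<\theta$ and $r_\kappa\ge\sigma^{-1/2}$. Relations (9) and (10), and the version of (10) for the ratio test, did not use the lower bound on $v_k$. They give $\|s_\kappa\|\le\theta$ and $\delta_{\kappa+1}\le2\theta$. The radius at most doubles at each iteration, so the distance travelled between $\kappa$ and $K$ is at most $2^{K+1}\theta=2^{1-K}$. Markov's inequality and (20) now give (19). □

**Remark 4.1.** Without the initial value $M$ we would have $v_0=0$ and $\kappa=0$. For $\varepsilon\le e^{-\sigma^3}$, the last paragraph of the proof then shows that the method makes no progress in $O(\sigma^2)$ iterations, for any memory. Some initial slack is therefore necessary in Theorem 3.3.

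## 5. Conclusions

On rough Gaussian landscapes with long memory, the nonmonotone Armijo test regulates the noise supplied by the ripples, and the slack $R_k-f_k$ acts as a temperature. A small positive weight in (3) concentrates the iterates near the global minimizers. A weight above $\eta_*$ drives them up to the initial reference level. For very fine ripples, a memory much shorter than $\sigma^2$ makes the steps collapse. In this model, both the convex combination of [1] and the advice to weaken it during the run are thereby justified.

The results are asymptotic in $\sigma$, and for functions $F$ with several wells we give no bound on $T$. They require bounded matrices $B_k$, so they do not cover BFGS updates without a safeguard. Periodic ripples and the critical case $\eta=\eta_*$ remain open. So does the question of whether a constant weight anneals by itself once old values leave the memory.
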